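# Trading Degrees of Freedom for Subpacketization: An Exact Exponent for One-Shot D2D Coded Caching with Small Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

In device-to-device (D2D) coded caching with $K$ users and aggregate memory $t$, the optimal one-shot rate requires every message to serve $t$ users. This paper asks how much subpacketization can be saved if the average message serves only $t-\delta$ users. We consider one-shot XOR delivery and an uncoded placement, identical for all files, in which every packet is cached by $t$ users. For bounded $\delta$ and $t\gg\ln^2K$, we prove a lower bound on the number of subfiles. We also construct schemes that exclude subfile types under several user groupings at once.

When in addition $K\ge t^{3+c}$ for a fixed $c>0$, the bounds meet for every real $\delta\ge0$: the minimum subpacketization is $\binom Kt e^{-\Gamma(\delta)t+o(t)}$ for an explicit function $\Gamma$. Each whole degree of freedom saves a factor $e^t$, while a fraction of one saves less than its proportional share. At fixed memory ratios, the lower bound is met, up to a factor $e^{o(t)}$, by a family of single-grouping schemes that contains the Ji–Caire–Molisch and hypercube placements.

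## I. Introduction

### A. Background: D2D Coded Caching

Ji, Caire and Molisch (JCM) [2] adapted the coded caching of Maddah-Ali and Niesen [3] to networks without a server. There are $K$ users, each storing $M$ files' worth of a library of $N\ge K$ files. Let $t=KM/N$ be an integer. The JCM scheme has rate and subpacketization
$$R_0=\frac{K-t}{t},\qquad F_{\rm JCM}=t\binom Kt .$$
Each of its messages serves $t$ users; that is, it has $t$ degrees of freedom (DoF). This rate is optimal for uncoded placement and one-shot delivery [4].

### B. Finite-Length Coded Caching

*1) Shared-link.* Yan et al. [5] introduced placement delivery arrays and proved that a regular array with full coding gain has at least $\binom Kt$ rows. For $M/N=1/q$, they showed that giving up one unit of gain reduces this number to $q^{t-1}$. The constructions of Tang and Ramamoorthy [6] can give up more units, each saving a further factor of about $q$. Subexponential subpacketization is obtained in [7], [8] at a much larger loss of gain. Cheng et al. [9] proved that the array of [5] is minimal within a particular framework of constructions.

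*2) D2D.* Wang et al. [10] bounded the subpacketization at rate $R_0$ for $t\in\{1,2,K-2,K-1\}$. The hypercube scheme of Woolsey, Chen and Ji [11] serves $t-1$ users per message with $(K/t)^t$ subfiles.

The starting point of this paper is the packet type (PT) framework of Zhang, Caire and Ji [1]; see also [12]. It groups the users, classifies subfiles by their occupancy of the groups, and excludes some of the resulting types while keeping the rate $R_0$. Two of the problems left open in [1] are to prove lower bounds and to characterize the tradeoff that arises when the DoF condition is relaxed.

### C. Main Idea of This Paper

The known schemes show that the first lost DoF saves an exponential factor. They leave two questions.

**Question 1:** *Does every further lost DoF save another exponential factor?*

**Question 2:** *What is the largest saving for a given, possibly fractional, average loss?*

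Our construction uses several groupings simultaneously. A subfile is kept only if, under every grouping, the users caching it lie in different groups. A user requesting the subfile shares a group with at most one of these users per grouping, and those users are left out of its multicast group.

For the converse, we reveal the users caching a random packet one at a time. Every multicast group containing the revealed users supplies a packet that is eliminated by the last step. Multiplying these reductions bounds the number of subfiles.

Restricting to the packets cached by one user is the inductive step of [5, Lemma 2]. Revealing in random order is the method of Radhakrishnan [13], and an integral like ours appears in Luria's upper bound on hypergraph perfect matchings [14]. The new difficulty is that different messages may have different DoF. Plain averaging then gives a bound that is tight only at integer losses. We overcome this with a concentration and stopping argument.

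### D. Summary of Contributions

The results concern the model of Section II, with $t/\ln^2K\to\infty$.

- We prove a lower bound for every scheme with bounded DoF loss. No symmetry or regularity of the delivery is assumed.
- For $K\ge t^{3+c}$, we determine the minimum subpacketization up to a factor $e^{o(t)}$ for every fixed real loss. This answers both questions in that regime. For losses above one, our schemes are exponentially smaller than the hypercube scheme and the code-based schemes of [6].
- At arbitrary memory ratios, we show that the designs with one equal grouping are optimal for their rates, up to a factor $e^{o(t)}$.

We do not determine the polynomial factors at rate $R_0$, nor the tradeoff for losses above one at a fixed memory ratio.

### E. Paper Organization

Section II gives the model and Section III the results. Section IV describes the design framework. Sections V–VII prove the three theorems, and Section VIII concludes.

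### F. Notation Convention

We write $[n]=\{1,\dots,n\}$, $\bar t=K-t$ and $y_+=\max\{y,0\}$. Logarithms and entropies are natural. $\mathbb E[X;\mathcal A]$ denotes the expectation of $X$ times the indicator of the event $\mathcal A$. Asymptotic notation refers to $t\to\infty$.

## II. Problem Statement

### A. Placement and Delivery

We use the generic two-layer placement of [1], with $1\le t<K$. Each file is split into $F$ equal packets. Packet $p\in[F]$ has a *label* $\mathcal T_p\in\binom{[K]}t$, the same for all files, and is cached by the users in $\mathcal T_p$. Every user caches $tF/K$ packets of each file. Packets with the same label form a *subfile*. We write $\mathfrak T$ for the set of labels in use, so that $F\ge|\mathfrak T|$.

A *request* is a pair $(p,k)$ with $k\notin\mathcal T_p$. It stands for packet $p$ of the file demanded by user $k$.

A *message* has a transmitter and a nonempty set of receivers. It is the XOR of one requested packet per receiver, and each of these packets is cached by the transmitter and by all the other receivers. Every request is served by exactly one message. The rate $R$ is the number of messages divided by $F$. This is the delivery model of D2D placement delivery arrays [10].

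### B. DoF Loss

The *multicast group* $\mathcal S$ of a message consists of its transmitter and its receivers. If the message serves $(p,k)$, then $\mathcal S\setminus\{k\}\subseteq\mathcal T_p$. Define
$$\mathcal B(p,k)=\mathcal T_p\setminus\mathcal S,\qquad D=|\mathcal B(p,k)|=t+1-|\mathcal S| .$$
The message has $t-D$ receivers.

**Definition 1 (DoF Loss).** The *DoF loss* $\delta$ of a scheme is the average of $D$ over its messages. Equivalently,
$$R=\frac{K-t}{t-\delta}.$$
Let $F^\star(K,t,\delta)$ be the least $F$ among schemes with DoF loss at most $\delta$.

Averaging over requests instead of messages weights each message by $t-D$, which decreases with $D$. Hence a uniformly random request satisfies
$$\mathbb E D\le\delta. \tag{1}$$

### C. A Quick Example

**Example 1.** Let $t=10$, and place $K=200$ users on a $10\times20$ grid. Keep the labels that have one user in each row and at most one in each column.

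Fix such a label. Of the 190 users outside it, 100 lie in an unused column and share a line with one member. The other 90 share a line with two members. Leaving those members out gives messages with 9 and 8 receivers, respectively. By symmetry and Lemma 1 below, the rate is $100/9+90/8$.

| Scheme | DoF loss | Rate | Subfiles |
|---|---|---|---|
| JCM | $0$ | $19$ | $\binom{200}{10}\approx2.2\times10^{16}$ |
| Hypercube | $1$ | $\approx21.1$ | $20^{10}\approx1.0\times10^{13}$ |
| Two groupings | $\approx1.5$ | $\approx22.4$ | $20!/10!\approx6.7\times10^{11}$ |

## III. Main Results

Write $\delta=d+\theta$ with $d=\lfloor\delta\rfloor$. Define
$$\gamma_\delta(z)=(1-\theta)z^d+\theta z^{d+1},\qquad \Phi(R_0,\delta)=\int_0^1\ln\Big(1+\frac{R_0\,\gamma_\delta(z)}{z}\Big)\,\mathrm dz,$$
and
$$\Gamma(\delta)=-\int_0^1\ln\gamma_\delta(z)\,\mathrm dz=
\begin{cases}d,&\theta=0,\\[2pt] d+1+\dfrac{1-\theta}{\theta}\ln(1-\theta),&0<\theta<1.\end{cases}$$
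The function $\Gamma$ is continuous. Since $\gamma_\delta(z)$ is nonincreasing in $\delta$, for all $R_0$ and all $\delta\le\delta'$ we have
$$0\le\Phi(R_0,\delta)-\Phi(R_0,\delta')\le\Gamma(\delta')-\Gamma(\delta). \tag{2}$$

**Theorem 1 (Converse).** *Consider a sequence of schemes as in Section II, with $t/\ln^2K\to\infty$ and bounded DoF loss $\delta$. Then*
$$\ln F\ \ge\ \ln|\mathfrak T|\ \ge\ t\,\Phi(R_0,\delta)-o(t).$$

The proof is in Section V. The bound is informative when $M/N$ is bounded away from one. It counts subfiles, so it also covers packets of unequal sizes, as in [12], once they are cut into bits.

**Theorem 2 (Exact Tradeoff for Small Caches).** *Fix a real $\delta\ge0$ and $c>0$. If $K\ge t^{3+c}$ and $t/\ln^2K\to\infty$, then*
$$F^\star(K,t,\delta)=\binom Kt\exp\big(-\Gamma(\delta)\,t+o(t)\big).$$

The proof is in Section VI. The theorem has three implications.

1. *Each whole DoF saves a factor $e^t$.* The hypercube scheme is the point $\delta=1$. A loss $\delta>1$ saves a further factor $e^{(\Gamma(\delta)-1)t+o(t)}$, and the rate is still $(1+O(1/t))R_0$. The leading term $t\ln(K/t)$ of $\ln F^\star$ cannot be changed by any bounded loss.

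2. *Fractional losses are inefficient.* We have $\Gamma(\delta)<\delta$ unless $\delta$ is an integer. For example, $\Gamma(d+\frac12)=d+1-\ln2\approx d+0.307$. The curve leaves each integer with slope $1/2$ and reaches the next with a vertical tangent. Memory sharing does not straighten it, because the subfiles of both schemes would be needed.

3. *At integer losses, labels of unequal sizes do not help.* This follows from Proposition 1 in the Appendix.

**Theorem 3 (Optimality of One Equal Grouping).** *Let $K=nq$ with $2\le t\le n$ and $t<K$. The rate*
$$R^{(q)}=\frac{(n-t)q}{t}+\frac{t(q-1)}{t-1}$$
*is achievable with $F=t(t-1)\binom nt q^t$. If $t/\ln^2K\to\infty$, every scheme as in Section II with rate at most $R^{(q)}$ has at least $\binom ntq^te^{-o(t)}$ subfiles.*

The proof is in Section VII. The two extreme cases are known placements.

1. *The JCM placement ($q=1$).* At the optimal rate, subfile exclusion saves at most a factor $e^{o(t)}$.
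2. *The hypercube placement ($n=t$).* The scheme of [11] has the optimal exponent for its rate.

At a fixed memory ratio $\mu=M/N$, the theorem gives the exact exponent at DoF losses that tend to $(q-1)\mu/(1-\mu)$, for each integer $q\le1/\mu$ dividing $K$.

## IV. Design Framework with Several Groupings

### A. Retained Subfiles and Multicast Groups

Take $r<t$ partitions of $[K]$, called *groupings*. Two distinct users *clash* if some grouping puts them in the same group. A set is *spread* if no two of its members clash. In the language of [1], it has type $(1,\dots,1,0,\dots,0)$ under every grouping.

Let $\mathfrak T_0$ be the family of spread $t$-sets, and assume it is nonempty. For $\mathcal T\in\mathfrak T_0$ and $k\notin\mathcal T$, let $b(\mathcal T,k)\le r$ be the number of members of $\mathcal T$ that clash with $k$. Removing those members and adding $k$ gives a spread set $\mathcal S(\mathcal T,k)$ of size $t+1-b(\mathcal T,k)$.

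For a spread set $\mathcal S$ with $t+1-r\le|\mathcal S|\le t+1$ and for $k\in\mathcal S$, put
$$Z(\mathcal S,k)=\big|\{\mathcal T\in\mathfrak T_0:\ k\notin\mathcal T,\ \mathcal S(\mathcal T,k)=\mathcal S\}\big|.$$
Summing over these $\mathcal S$, define
$$L=\sum_{\mathcal S}\frac{|\mathcal S|\max_kZ(\mathcal S,k)}{|\mathcal S|-1},\qquad
L_0=\sum_{\mathcal S}\frac{\sum_kZ(\mathcal S,k)}{|\mathcal S|-1}=\sum_{\mathcal T\in\mathfrak T_0}\sum_{k\notin\mathcal T}\frac1{t-b(\mathcal T,k)}. \tag{3}$$
If $Z(\mathcal S,k)$ never depends on $k$, then $L=L_0$.

### B. Cache Placement and Delivery

**Lemma 1.** *Let $\Pi=t(t-1)\cdots(t-r)$. There is a scheme with $R\le L/|\mathfrak T_0|$ and $F=K\Pi|\mathfrak T_0|$. The factor $K$ can be dropped if all users lie in equally many members of $\mathfrak T_0$.*

*Proof.* Give each label in $\mathfrak T_0$ to $\Pi$ packets, and deliver subfile $\mathcal T$ to user $k$ within $\mathcal S(\mathcal T,k)$.

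Within $\mathcal S$, user $k$ needs $\Pi Z(\mathcal S,k)$ packets, all cached by every other member. Since $|\mathcal S|-1$ divides $\Pi$, we can split them into equal batches, one assigned to each other member. As in [2], the $j$th message of a member is the XOR of the $j$th packets of the batches assigned to it. Exhausted batches are omitted.

Each member sends at most $\Pi\max_kZ(\mathcal S,k)/(|\mathcal S|-1)$ messages, which gives the rate bound.

To equalize the caches, split each file into $K$ parts and apply the $K$ cyclic shifts of this design to them. Every user then caches exactly a fraction $t/K$ of each file. ∎

## V. Converse for Theorem 1

### A. Revealing a Label

Choose a request $(p,k)$ uniformly at random. Write $\mathcal T=\mathcal T_p$, $\mathcal B=\mathcal B(p,k)$ and $D=|\mathcal B|$. Let $u_1,\dots,u_t$ be a uniformly random ordering of $\mathcal T$. Put $\mathcal J_i=\{u_1,\dots,u_i\}$, and let $\mathcal F_i$ be the $\sigma$-field generated by $u_1,\dots,u_i$.

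Let $f(\mathcal J)$ be the number of packets whose label contains $\mathcal J$, and set
$$\Delta_i=\ln\frac{f(\mathcal J_{i-1})}{f(\mathcal J_i)}\ge0 .$$
All labels have the same size, so $p$ is uniform. Therefore
$$\sum_{i=1}^t\Delta_i=\ln\frac F{f(\mathcal T)},\qquad \mathbb E\,\frac F{f(\mathcal T)}=|\mathfrak T|. \tag{4}$$

Let $I_i$ be the indicator of $\mathcal B\cap\mathcal J_i=\emptyset$, and let $A_i=\mathbb E[I_i\mid\mathcal F_i]$. Given $\mathcal F_i$, the request is uniform among the $\bar t f(\mathcal J_i)$ requests whose label contains $\mathcal J_i$. So $A_i$ is a function of $\mathcal J_i$. We also have
$$\Pr(I_i=1\mid p,k)=\pi_i(D),\qquad\text{where }\ \pi_i(j)=\binom{t-i}{j}\Big/\binom tj .$$
Finally, put $z_i=(t+1-i)/t$.

**Lemma 2 (One Step).** *There is a function $\varphi(\mathcal J,u)\ge0$ with $\sum_{u\in\mathcal J}\varphi(\mathcal J,u)\le1$ such that, for every request and every ordering,*
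$$\Delta_i\ge\ln\Big(1+\frac{R_0A_i}{z_i}\Big)-\rho_i,\qquad \rho_i=\varphi(\mathcal J_i,u_i)\ln K .$$

*Proof.* Let $G$ be the number of messages whose multicast group contains $\mathcal J_i$. Exactly $\bar tf(\mathcal J_i)A_i$ requests $(p',k')$ satisfy $\mathcal J_i\subseteq\mathcal T_{p'}\setminus\mathcal B(p',k')$, and all of them are served by these messages. Their requesters lie outside $\mathcal J_i$, so one message serves at most $t+1-i$ of them. Hence
$$G\ge y\,f(\mathcal J_i),\qquad y=\frac{R_0A_i}{z_i}\le K-1 .$$

Let $\varphi(\mathcal J_i,u)$ be the fraction of the $G$ messages that are transmitted by $u$, or $0$ if $G=0$. Write $\varphi=\varphi(\mathcal J_i,u_i)$. The remaining $(1-\varphi)G$ messages deliver distinct packets to $u_i$. The labels of these packets contain $\mathcal J_{i-1}$ but not $u_i$. Thus
$$f(\mathcal J_{i-1})\ge f(\mathcal J_i)+(1-\varphi)G .$$
By concavity of the logarithm,
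$$\Delta_i\ge\ln\big(1+(1-\varphi)y\big)\ge(1-\varphi)\ln(1+y)\ge\ln(1+y)-\varphi\ln K.\qquad∎$$

Given $\mathcal J_i$, the user $u_i$ is uniform in $\mathcal J_i$. So $\mathbb E\rho_i\le(\ln K)/i$, and
$$\mathbb E\sum_i\rho_i=O(\ln^2K)=o(t). \tag{5}$$

### B. Three Estimates

The first estimate shows that $\ln f(\mathcal J_i)$ is nearly determined by the label.

**Lemma 3 (Concentration).** *Uniformly in $i$,*
$$\mathbb E\big|\ln f(\mathcal J_i)-\mathbb E[\ln f(\mathcal J_i)\mid\mathcal T]\big|=O(\sqrt t\,\ln K).$$

*Proof.* The cases $i=0$ and $i=t$ are trivial, so let $0<i<t$. Given $\mathcal F_{i-1}$, a user $u\notin\mathcal J_{i-1}$ is revealed next with probability
$$\frac{f(\mathcal J_{i-1}\cup\{u\})}{(t+1-i)f(\mathcal J_{i-1})}.$$
Hence $\mathbb Ee^{\Delta_i}\le K$, and so $\mathbb E\Delta_i^2=O(\ln^2K)$.

Consider the walk on the $i$-subsets of a $t$-set that swaps a random member with a random nonmember. Its spectral gap is $t/(i(t-i))\ge4/t$ [15]. Given $\mathcal T$, the set $\mathcal J'=\mathcal J_{i-1}\cup\{u_{i+1}\}$ is one step of this walk from $\mathcal J_i$. The Poincaré inequality gives
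$$\mathbb E\,\mathrm{Var}\big(\ln f(\mathcal J_i)\mid\mathcal T\big)\le\frac t8\,\mathbb E\big(\ln f(\mathcal J_i)-\ln f(\mathcal J')\big)^2 .$$
The difference on the right equals $\Delta_i'-\Delta_i$, where $\Delta_i'=\ln(f(\mathcal J_{i-1})/f(\mathcal J'))$ has the same law as $\Delta_i$. The right side is therefore $O(t\ln^2K)$. ∎

Divide the steps into $m$ *windows* $\mathcal I_w=\{i_{w-1}+1,\dots,i_w\}$, where $i_w=\lfloor wt/m\rfloor$ and $w\in[m]$. The second estimate shows that $A_i$ rises little within a typical window.

**Lemma 4 (Oscillation).** *Let $\omega_w=\max_{i\in\mathcal I_w}(A_{i_w}-A_i)$. Then $\sum_w\mathbb E\,\omega_w\le6\sqrt m$.*

*Proof.* The indicators $I_i$ are nonincreasing, so $(A_i)$ is a supermartingale in $[0,1]$ with $A_0=1$. Put $v_i=A_{i-1}-\mathbb E[A_i\mid\mathcal F_{i-1}]\ge0$. Then $\sum_i\mathbb Ev_i\le1$, and $\tilde A_i=A_i+\sum_{j\le i}v_j$ is a martingale. Its increments satisfy
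$$\mathbb E(\tilde A_i-\tilde A_{i-1})^2=\mathbb EA_i^2-\mathbb E(A_{i-1}-v_i)^2\le\mathbb EA_i^2-\mathbb EA_{i-1}^2+2\mathbb Ev_i ,$$
and these bounds sum to at most $2$.

We have $0\le\omega_w\le2\max_{i\in\mathcal I_w}|\tilde A_i-\tilde A_{i_{w-1}}|$. Doob's $L^2$ maximal inequality gives $\sum_w\mathbb E\omega_w^2\le32$, and Cauchy–Schwarz completes the proof. ∎

The probability $A_i$ can be very small, which makes Lemma 2 weak. To control this, let $\mathbb Q$ be a second law. Under $\mathbb Q$ the request is still uniform, but the ordering is uniform among those that place $\mathcal B$ last. We keep $A_i$, $\Delta_i$ and $\rho_i$ as the same functions of the ordering.

**Lemma 5 (Small Values).** *Fix an integer $D_0\ge1$, and let $\mathcal G=\{D\le D_0\}$. Then*
$$\mathbb E_{\mathbb Q}\Big[\sum_{i\le t-D_0}\ln^2A_i;\ \mathcal G\Big]\le(4D_0^2+4)\,t,\qquad
\mathbb E_{\mathbb Q}\Big[\sum_{i\le t-D_0}\rho_i;\ \mathcal G\Big]=o(t).$$
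*Moreover, for fixed $\kappa>0$ and $i\le(1-\kappa)t$, the $\mathbb Q$-law of $(p,k,u_1,\dots,u_i)$ on $\mathcal G$ has density $O(1)$ with respect to the original law.*

*Proof.* On $\mathcal G$ and for $i\le t-D_0$, this density is $I_i/\pi_i(D)$, where
$$\pi_i(D)\ge\underline\pi_i:=\Big(\frac{t-i-D_0+1}{t}\Big)^{D_0}.$$
This proves the last claim. It also gives, for $y>0$,
$$\mathbb Q(\mathcal G,\ A_i\le y)\le\frac{\mathbb E[I_i;A_i\le y]}{\underline\pi_i}\le\frac y{\underline\pi_i}.$$
So on $\mathcal G$ the variable $\ln(\underline\pi_i/A_i)$ exceeds $x\ge0$ with probability at most $e^{-x}$. Hence
$$\mathbb E_{\mathbb Q}[\ln^2A_i;\mathcal G]\le2\ln^2\underline\pi_i+4 .$$
The first claim follows from $\sum_{j=1}^t\ln^2(t/j)\le2t$.

Finally, on $\mathcal G$ and for $i\le t-D_0$, the user $u_i$ is still uniform in $\mathcal J_i$ given $(p,k,\mathcal J_i)$. The second claim follows as (5) did. ∎

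### C. Proof of Theorem 1

The plan is as follows. If there are too few subfiles, then nearly every label has many windows in which $f$ falls too slowly. In such a window $A_i$ must be small, so the requests for that label must on average have a large $D$. Stopping once each label has collected total weight one turns this into a contradiction with (1).

Suppose the theorem fails. Then there are $\varepsilon>0$ and a subsequence along which $\delta\to\delta_*$ and
$$\ln|\mathfrak T|\le t\big(\Phi(R_0,\delta)-6\varepsilon\big).$$
Write $\delta_*=d+\theta$ with $d$ an integer and $0\le\theta<1$. Put $\gamma=\gamma_{\delta_*}$ and
$$\ell_i=\ln\big(1+R_0\gamma(z_i)/z_i\big).$$
The function $\ln(1+R_0\gamma(z)/z)$ has derivative at most $(d+2)/z$ in absolute value. Hence $\sum_i\ell_i=t\Phi(R_0,\delta_*)+O(\ln t)$, uniformly in $R_0$. By (2), for large $t$,
$$\sum_i\ell_i\ge\ln|\mathfrak T|+5\varepsilon t. \tag{6}$$

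**Constants.** Put $c_0=(1-e^{-\varepsilon})(1-\theta)>0$. Choose the following in order, independently of $t$:

- $\eta>0$ with $2\eta\delta_*<c_0(1-2\eta)$;
- $D_0\ge1$ with $\Pr(D>D_0)\le\eta$, which is possible by (1);
- $C=(4D_0^2+4)/\eta$, and $\kappa\in(0,1/4)$ with $2\sqrt{C\kappa}\le\varepsilon$;
- an integer $m\ge2/\kappa$, to be taken large at the end.

**Weights.** Define the *deficit* of window $w$ as
$$Y_w=\frac1{|\mathcal I_w|}\sum_{i\in\mathcal I_w}(\ell_i-\Delta_i).$$
Call $w$ *inner* if $\kappa m\le w\le(1-\kappa)m$. Let $\xi_w=\min\{1,(Y_w/\varepsilon-2)_+\}$ for inner $w$, and $\xi_w=0$ otherwise. Put $\Lambda_0=0$ and
$$\Lambda_w=\min\Big\{1,\ \frac1{\kappa m}\sum_{v\le w}\xi_v\Big\},\qquad \lambda_w=\Lambda_w-\Lambda_{w-1},\qquad\Lambda=\Lambda_m .$$
Then $\lambda_w$ is $\mathcal F_{i_w}$-measurable and lies in $[0,1/(\kappa m)]$. It is positive only if $w$ is inner and $Y_w>2\varepsilon$.

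Define $\bar\lambda_w$ and $\bar\Lambda$ by the same formulas, with each $Y_v$ replaced by $\mathbb E[Y_v\mid\mathcal T]$. They are functions of $\mathcal T$. The sum of the $\Delta_i$ over a window telescopes, and the weights are Lipschitz functions of the deficits. Since $\sqrt t\ln K=o(t)$, Lemma 3 gives
$$\mathbb E|\lambda_w-\bar\lambda_w|=o(1)\qquad\text{for every }w. \tag{7}$$

**Step 1: Nearly every label has total weight close to one.** By Lemma 5, (4), (6) and Markov's inequality, the following hold together with $\mathbb Q$-probability at least $1-2\eta-o(1)$:
$$D\le D_0,\qquad\sum_{i\le t-D_0}\ln^2A_i\le Ct,\qquad\sum_{i\le t-D_0}\rho_i=o(t),\qquad\sum_{i=1}^t(\ell_i-\Delta_i)\ge5\varepsilon t-\ln t .$$
We show that $\Lambda=1$ on this event.

Since $\gamma\le1$, Lemma 2 gives $\ell_i-\Delta_i\le\ln(1/A_i)+\rho_i$. For the last $D_0$ steps we use $\ell_i-\Delta_i\le\ln K$ instead. By Cauchy–Schwarz, the sum of $\ell_i-\Delta_i$ over any set of at most $4\kappa t$ steps is at most
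$$2\sqrt{C\kappa}\,t+o(t)\le\varepsilon t+o(t).$$

Suppose $\Lambda<1$. Then fewer than $\kappa m$ inner windows have $Y_w\ge3\varepsilon$. These windows, together with the at most $2\kappa m+1$ windows that are not inner, contain at most $4\kappa t$ steps for large $t$. The other windows contribute at most $3\varepsilon t$. The total is then at most $4\varepsilon t+o(t)$, a contradiction.

The variable $\Lambda$ depends only on the first $(1-\kappa)t$ steps. By the density bound in Lemma 5 and by (7), $\mathbb E_{\mathbb Q}[|\Lambda-\bar\Lambda|;\mathcal G]=o(1)$. The label has the same distribution under both laws, so
$$\mathbb E\bar\Lambda\ge1-2\eta-o(1). \tag{8}$$
The rest of the proof uses only the original law.

**Step 2: A deficit forces $A$ to be small.** Let $w$ be inner, and put $\zeta_w=1-w/m\in[\kappa,1-\kappa]$. By (5), $\sum_i\rho_i\le\varepsilon|\mathcal I_w|$ with probability $1-o(1)$. Suppose this holds and $\lambda_w>0$. By Lemma 2, some $i\in\mathcal I_w$ satisfies
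$$\ln(1+R_0A_i/z_i)\le\ell_i-\varepsilon ,$$
which forces $A_i\le e^{-\varepsilon}\gamma(z_i)$.

The function $\gamma$ is $(d+1)$-Lipschitz, and $|z_i-\zeta_w|\le2/m$ for large $t$. Also $A_{i_w}\le A_i+\omega_w$. Using (7), we obtain
$$\mathbb E[\lambda_wA_{i_w}]\le e^{-\varepsilon}\gamma(\zeta_w)\,\mathbb E\bar\lambda_w+\frac1{\kappa m}\Big(\frac{2(d+1)}m+\mathbb E\omega_w\Big)+o(1). \tag{9}$$

**Step 3: A small $A$ forces a large loss.** By the measurability of $\lambda_w$ and by (7),
$$\mathbb E[\lambda_wA_{i_w}]=\mathbb E[\lambda_wI_{i_w}]=\mathbb E[\bar\lambda_wI_{i_w}]+o(1)=\mathbb E[\bar\lambda_w\pi_{i_w}(D)]+o(1).$$
For each fixed $j$ we have $\pi_{i_w}(j)\to\zeta_w^j$, and $\mathbb ED$ is bounded. Hence
$$\mathbb E[\lambda_wA_{i_w}]=\mathbb E[\bar\lambda_w\zeta_w^D]+o(1). \tag{10}$$

The convex sequence $j\mapsto\zeta^j$ lies above the line through its values at $d$ and $d+1$. Since $D$ is an integer,
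$$\zeta_w^D\ge\gamma(\zeta_w)-s_w(D-\delta_*),\qquad s_w=\zeta_w^d(1-\zeta_w).$$
Here $s_w\ge\kappa^{d+1}$ and $\gamma(\zeta_w)/s_w\ge1-\theta$.

Insert this inequality into (10), compare with (9), divide by $s_w$, and sum over the inner windows. With Lemma 4, this gives
$$\mathbb E\big[\bar\Lambda(D-\delta_*)\big]\ge c_0\,\mathbb E\bar\Lambda-\frac{2(d+1)+6\sqrt m}{\kappa^{d+2}\,m}-o(1).$$
By (1) and (8), the left side is at most $\mathbb ED-\delta_*\mathbb E\bar\Lambda\le2\eta\delta_*+o(1)$. Letting $t\to\infty$, we get
$$2\eta\delta_*\ge c_0(1-2\eta)-\frac{2(d+1)+6\sqrt m}{\kappa^{d+2}\,m}.$$
For large $m$, this contradicts the choice of $\eta$. ∎

## VI. Design for Theorem 2

The lower bound in Theorem 2 follows from Theorem 1 and (2). Indeed, dropping the term $1$ inside the logarithm gives
$$\Phi(R_0,\delta)\ge\ln R_0+1-\Gamma(\delta),$$
while $\ln\binom Kt=t(\ln R_0+1)+o(t)$ when $t=o(K)$.

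For $\delta=0$, the JCM scheme gives the upper bound. We now assume $\delta>0$.

### A. General Design

Let $r=\lceil\delta\rceil$. Fix $\beta_1,\dots,\beta_r\in(0,1)$ with $\sigma=\sum_a\beta_a<\delta$. Grouping $a$ has $n_a=\lceil t/\beta_a\rceil$ groups. Every user chooses its group in every grouping independently and uniformly.

We apply Lemma 1 and write $X=|\mathfrak T_0|$. In this section, implicit constants may depend on $\delta$, $c$ and the $\beta_a$.

### B. Rate Analysis

**Lemma 6 (Balance).** *If $K\ge t^{3+c}$, then $\mathbb EL\le(1+o(1/t))\,\mathbb EL_0$.*

*Proof.* Fix a set $\mathcal S$ of size $t+1-b$, where $0\le b\le r$. Condition on any choices of its members that make it spread. If $b=0$, then $Z(\mathcal S,k)=1$ for all $k$. So let $b\ge1$.

We have $Z(\mathcal S,k)=\sum_{\mathcal B}\chi_{\mathcal B}$, where $\mathcal B$ runs over the $b$-subsets of $[K]\setminus\mathcal S$. The indicator $\chi_{\mathcal B}$ equals one if every member of $\mathcal B$ clashes with $k$ and $(\mathcal S\setminus\{k\})\cup\mathcal B$ is spread. Renaming the groups shows that $\nu=\mathbb E\chi_{\mathcal B}$ does not depend on $k$. Hence neither does $\bar Z=\mathbb EZ(\mathcal S,k)$.

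A user outside $\mathcal S$ clashes with $k$ with probability at most $r/t$, so $\nu\le(r/t)^b$. Conversely, $\chi_{\mathcal B}=1$ if both of the following hold:

- for each $a\le b$, the $a$th member of $\mathcal B$ joins the group of $k$ in grouping $a$;
- all other choices made by members of $\mathcal B$ are distinct groups not used by $\mathcal S$.

Since every $\beta_a<1$, this has probability $\Omega(t^{-b})$. Hence $\bar Z=\Omega((K/t)^b)$.

Fix an integer $h>1/c$, and expand
$$\mathbb E\big(Z(\mathcal S,k)-\bar Z\big)^{2h}=\sum_{\mathcal B_1,\dots,\mathcal B_{2h}}\mathbb E\prod_{j=1}^{2h}(\chi_{\mathcal B_j}-\nu).$$
A term vanishes if some $\mathcal B_j$ is disjoint from all the others. Otherwise the intersection graph of the $\mathcal B_j$ has at most $h$ components, so their union has $v\le2hb-h$ users.

On expanding the product in such a term, each of the $4^h$ summands has expectation at most $(r/t)^v$ in absolute value. There are $O(K^v)$ terms with a given $v$. Thus
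$$\mathbb E\big(Z(\mathcal S,k)-\bar Z\big)^{2h}=O\big((K/t)^{2hb-h}\big)=O\big(\bar Z^{2h}(t/K)^h\big).$$
Bounding a maximum by the $\ell_{2h}$ norm over the at most $t+1$ users of $\mathcal S$ gives
$$\mathbb E\max_kZ(\mathcal S,k)\le\bar Z\Big(1+O\big(t^{1/(2h)}\sqrt{t/K}\big)\Big)=\bar Z\big(1+o(1/t)\big).$$
This bound is uniform in $\mathcal S$ and in the conditioning. Summing it in (3) proves the lemma. ∎

Given that $\mathcal T$ is spread, a user $k\notin\mathcal T$ satisfies $\mathbb E\,b(\mathcal T,k)\le\sum_at/n_a\le\sigma$. For $b\le r$ we have
$$\frac1{t-b}\le\frac1t\Big(1+\frac b{t-r}\Big).$$
By (3) and Lemma 6,
$$\mathbb EL\le R_0\Big(1+\frac{\sigma+o(1)}t\Big)\mathbb EX .$$
The target rate $R_\delta=\bar t/(t-\delta)$ is at least $R_0(1+\delta/t)$. Therefore
$$\mathbb E[R_\delta X-L]\ge\frac{\delta-\sigma-o(1)}t\,R_0\,\mathbb EX. \tag{11}$$

### C. Subpacketization Analysis

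Put $\psi_i=\prod_a(1-i/n_a)$ for $0\le i<t$. These numbers are bounded away from zero. By a Riemann sum,
$$\mathbb EX=\binom Kt\prod_{i<t}\psi_i=\binom Kt\exp\Big(-t\sum_a\Gamma(\beta_a)+O(1)\Big). \tag{12}$$

View the choices of a user as a point of $\prod_a[n_a]$. A *box* is a product of subsets of the sets $[n_a]$; there are $e^{O(t)}$ boxes. Let $\mathcal U$ be the event that every box of density $\psi$ contains at most $(\psi+K^{-1/4})K$ users. By Hoeffding's inequality, $\mathcal U$ fails with probability at most $e^{O(t)-2\sqrt K}$.

Since $X\le\binom Kt=e^{O(t)}\mathbb EX$, the failure of $\mathcal U$ contributes at most
$$R_0\,\mathbb EX\cdot e^{O(t)-2\sqrt K}=o(R_0\,\mathbb EX/t)$$
to the left side of (11). So some outcome in $\mathcal U$ has $R_\delta X>L$. For this outcome $X>0$, and the scheme of Lemma 1 has DoF loss at most $\delta$.

Count its spread $t$-sets by choosing their members one at a time. After $i$ members have been chosen, the next lies in a box of density $\psi_i$. Hence
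$$X\le\frac{K^t}{t!}\prod_{i<t}\big(\psi_i+K^{-1/4}\big)=e^{o(t)}\,\mathbb EX .$$
The factor $K\Pi$ in Lemma 1 is also $e^{o(t)}$. By (12),
$$\limsup\frac1t\ln\frac{F^\star(K,t,\delta)}{\binom Kt}\le-\sum_a\Gamma(\beta_a).$$

Finally, let $\beta_1,\dots,\beta_{r-1}$ increase to $1$, and let $\beta_r$ increase to $\delta-r+1$. By continuity, $\sum_a\Gamma(\beta_a)\to\Gamma(\delta)$. This proves Theorem 2. ∎

### D. Discussion

The design explains the shape of $\Gamma$. A grouping in which a label occupies a fraction $\beta$ of the groups costs $\beta$ DoF and saves a factor $e^{\Gamma(\beta)t}$. On $[0,1]$ this exponent is convex in $\beta$. It is therefore best to fill $\lfloor\delta\rfloor$ groupings almost completely and to spend the remainder on one more. Theorem 1 shows that no other scheme in the model has a better exponent, whether or not it uses groupings.

## VII. Design for Theorem 3

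### A. General Design

Use one grouping with $n$ groups of size $q$, so that $|\mathfrak T_0|=\binom ntq^t$. Then $Z(\mathcal S,k)=1$ when $|\mathcal S|=t+1$, and $Z(\mathcal S,k)=q-1$ when $|\mathcal S|=t$. Hence $L=L_0$.

Outside a label, $(n-t)q$ users clash with no member and $t(q-1)$ users clash with exactly one. All users lie in equally many labels. Lemma 1 therefore gives the rate $R^{(q)}$ with $F=t(t-1)\binom ntq^t$.

### B. Optimality

Let $\theta=t(q-1)/\bar t\in[0,1]$. The rate $R^{(q)}$ corresponds to the DoF loss
$$\frac{\theta t}{t-1+\theta}=\theta+O(1/t).$$
By Theorem 1 and (2), every scheme with at most this rate has $\ln|\mathfrak T|\ge t\Phi(R_0,\theta)-o(t)$.

We have $R_0\theta=q-1$ and $R_0(1-\theta)=(n-t)q/t$. Thus
$$t\,\Phi(R_0,\theta)=t\ln q+t\int_0^1\ln\Big(1+\frac{n-t}{tz}\Big)\,\mathrm dz .$$
The integrand is nonincreasing, so the last term is at least
$$\sum_{j=1}^t\ln\Big(1+\frac{n-t}j\Big)=\ln\binom nt .$$
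This proves Theorem 3. ∎

## VIII. Concluding Remarks

For one-shot D2D coded caching with labels of size $t$, we determined the minimum subpacketization up to a factor $e^{o(t)}$ for every fixed DoF loss, provided $t\gg\ln^2K$ and $K\ge t^{3+c}$. The optimal exponent is reached by the subfile-type exclusion of [1], applied under several groupings at once. At fixed memory ratios, the same converse shows that each design with one equal grouping has the optimal exponent for its rate.

Several cases remain open. At a fixed memory ratio, we do not know the exponent for losses above one, where Lemma 6 does not apply. At noninteger losses, we do not know whether labels of unequal sizes can improve on $\Gamma$. Coded placement and delivery that is not one-shot lie outside our converse.

## Appendix: Labels of Unequal Sizes

**Proposition 1.** *In the model of Section II, allow labels of arbitrary sizes with average size at most $t$. Fix $\delta\ge0$. If $R\le\bar t/(t-\delta)$, then*
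$$\ln F\ge t(\ln R_0+1-\delta)-O(\sqrt t+\ln K).$$
*Consequently, for integer $\delta$, Theorem 2 also holds for this larger class of schemes.*

*Proof.* Choose a message uniformly at random, and let $g$ be its number of receivers. For a request $(p,k)$ served by it, put $D=|\mathcal T_p|-g\ge0$. Let $\mathbb E'$ denote the average over requests, so that $\mathbb E'g=\mathbb Eg^2/\mathbb Eg$.

There are at least $\bar tF$ requests, and larger labels have fewer requests. Hence
$$t-\delta\le\mathbb Eg\le\mathbb E'g\le\mathbb E'|\mathcal T_p|\le t .$$
It follows that $\mathbb E'D\le\delta$, $\operatorname{Var}g\le\delta t$ and $R_0\le R\le K$.

Let $u_0,\dots,u_g$ be a uniform ordering of the multicast group, padded with blanks. Then
$$H(u_0,u_1,\dots)\le\ln(RF)+\mathbb E\ln(g+1)!\,. \tag{13}$$

Let $\mathcal E_i$ be the event that $u_i$ is a receiver, and let $P_i$ be its probability. Put $U=(u_0,\dots,u_{i-1})$. On $\mathcal E_i$, let $p$ be the packet delivered to $u_i$.

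The pair $(p,u_i)$ determines the message. So, given $\mathcal E_i$, the triple $(p,u_i,U)$ has probability
$$\frac1{P_i\,RF\,(g+1)\,(g)_i},$$
where $(g)_i$ is the falling factorial. Given $p$, the tuple $U$ takes at most $(|\mathcal T_p|)_i=(g+D)_i$ values. Therefore
$$\begin{aligned}
H(u_i\mid U)&\ge P_i\big[H(p,u_i,U\mid\mathcal E_i)-H(p,U\mid\mathcal E_i)\big]\\
&\ge P_i\ln P_i+\mathbb E\Big[\ln\big(R(g+1)\big)-\ln\frac{(g+D)_i}{(g)_i};\ \mathcal E_i\Big].
\end{aligned}$$

Each receiver occupies each position $i\le g$ with probability $1/(g+1)$. Moreover,
$$\sum_{i=0}^g\ln\frac{(g+D)_i}{(g)_i}\le D\sum_{i=0}^g\ln\frac{g+1}{g+1-i}\le D(g+1).$$
Sum the entropy bounds over $i$ and compare with (13), using $\ln(g+1)!\le g\ln(g+1)-g+2\ln K$. This gives
$$\ln(RF)\ge\mathbb Eg\cdot(\ln R+1-\delta)-2\ln K+\sum_iP_i\ln P_i .$$

It remains to bound the last sum. For $i\le t$, use $-P_i\ln P_i\le1-P_i$. These terms total at most $\mathbb E(t-g)_++1=O(\sqrt t)$.

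For $i>t$, Chebyshev's inequality gives $P_i\le\min\{1,\delta t/(i-t)^2\}$. Since $-P_i\ln P_i\le3P_i^{2/3}$, these terms also total $O(\sqrt t)$.

The stated bound now follows from $|\mathbb Eg-t|\le\delta$ and $R_0\le R\le K$. The last assertion holds because $\Gamma(\delta)=\delta$ at integers. ∎

## References

[1] X. Zhang, G. Caire, and M. Ji, "Taming subpacketization without sacrificing communication: A packet type-based framework for D2D coded caching," arXiv:2602.12220, 2026.

[2] M. Ji, G. Caire, and A. F. Molisch, "Fundamental limits of caching in wireless D2D networks," *IEEE Trans. Inf. Theory*, vol. 62, no. 2, pp. 849–869, 2016.

[3] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, pp. 2856–2867, 2014.

[4] Ç. Yapar, K. Wan, R. F. Schaefer, and G. Caire, "On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery," *IEEE Trans. Commun.*, vol. 67, no. 12, pp. 8179–8192, 2019.

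[5] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, vol. 63, no. 9, pp. 5821–5833, 2017. Lemma numbering follows arXiv:1510.05064.

[6] L. Tang and A. Ramamoorthy, "Coded caching schemes with reduced subpacketization from linear block codes," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, pp. 3099–3120, 2018.

[7] C. Shangguan, Y. Zhang, and G. Ge, "Centralized coded caching schemes: A hypergraph theoretical approach," *IEEE Trans. Inf. Theory*, vol. 64, pp. 5755–5766, 2018.

[8] H. H. S. Chittoor, P. Krishnan, K. V. S. Sree, and B. Mamillapalli, "Subexponential and linear subpacketization coded caching via projective geometry," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, pp. 6193–6222, 2021.

[9] M. Cheng, J. Wang, X. Zhong, and Q. Wang, "A framework of constructing placement delivery arrays for centralized coded caching," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, pp. 7121–7131, 2021.

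[10] J. Wang, M. Cheng, Q. Yan, and X. Tang, "On the placement delivery array design for coded caching scheme in D2D networks," arXiv:1712.06212, 2017.

[11] N. Woolsey, R.-R. Chen, and M. Ji, "Towards finite file packetizations in wireless device-to-device caching networks," *IEEE Trans. Commun.*, 2020; arXiv:1712.07221.

[12] X. Zhang, G. Caire, and M. Ji, "Reducing subpacketization in device-to-device coded caching via heterogeneous file splitting," arXiv:2603.29945, 2026.

[13] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, vol. 77, pp. 161–164, 1997.

[14] Z. Luria, "New bounds on the number of $n$-queens configurations," arXiv:1705.05225, 2017.

[15] P. Diaconis and M. Shahshahani, "Time to reach stationarity in the Bernoulli–Laplace diffusion model," *SIAM J. Math. Anal.*, vol. 18, no. 1, pp. 208–218, 1987.
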